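# Finite-accuracy limits of noisy accelerated gradient flow dynamics of arbitrary order for strongly convex quadratic problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much higher order can improve gradient flow dynamics with constant scalar parameters on strongly convex quadratic problems with condition number κ. Speed is measured by the time $T_\epsilon$ needed to reach and maintain relative accuracy $\epsilon\le1/2$ from rest. Under additive white noise, the optimal product of $T_\epsilon$ and the variance of the least curved mode, over all orders, is $\Theta(\kappa^2\sqrt{\ln(1/\epsilon)})$ times the noise intensity. Window averaging avoids the logarithmic factor, so no number of momentum terms can match it. We also find the optimal product, up to absolute constants, for each order $n\ge2$ when the output may include $r$ derivatives. Finally, for fixed $\epsilon$, the standard normalization of time, and no output derivatives, the optimal $T_\epsilon$ is $(1/2+o(1))\,n\kappa^{1/n}$ as $n\to\infty$. This is half of the time taken by the known rate-optimal parameters.**

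***Index Terms*— Convex optimization, Gradient flow, Noise amplification, Routh-Hurwitz table, Settling time.**

## I. Introduction

Momentum speeds up first-order algorithms at the price of greater sensitivity to noise. For two-step methods and second-order flows, the product of the steady-state variance and the inverse convergence rate is at least of order $\kappa^2$ [1]. Algorithms that navigate this tradeoff were designed in [2].

For dynamics of order $n$, Muehlebach and Jordan [3] identified the optimal exponential rate $\kappa^{-1/n}$. Samuelson, Mohammadi, and Jovanović [4] added white noise of intensity $\sigma^2$ and proved that the variance $J$ and the rate $\rho$ satisfy $J/\rho\ge\sigma^2\kappa^2/(2n)$. This bound vanishes as $n$ grows, so it leaves open how much many momentum terms can gain. Moreover, $\rho$ describes the limit $\epsilon\to0$ at a fixed order. It does not determine the time needed to reach accuracy $\epsilon$ when $n$ is comparable to $\ln(1/\epsilon)$ or larger.

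In this paper, we keep the model of [4] and study the actual settling time $T_\epsilon$ from rest. Our main lower bound is
$$J\,T_\epsilon\;\ge\;c\,\sigma^2\kappa^2\sqrt{\ln(1/\epsilon)}$$
for quadratics with condition number $\kappa$. The constant $c>0$ is independent of the order, and the bound is attained up to a constant on the least curved mode. We show that the logarithmic factor disappears exactly when the output combines $\Omega(\ln(1/\epsilon))$ components of the state. We also find the leading constant of the smallest possible $T_\epsilon$ for large $n$. Lastly, we extend the lower bound to discrete-time methods whose time horizon is at least their memory and at least $\ln(1/\epsilon)$.

Several of our tools have earlier sources. Optimizing the step response of an all-pole system with a prescribed product of poles goes back to the standard forms of Graham and Lathrop [5]. Our bound on speed uses the Schwarz form [6] of the Routh-Hurwitz table, and it is akin to Cohn's observation that equal elements are optimal in certain ladder filters [7]. Our bound on variance follows the principle behind quantitative Marcinkiewicz theorems [8], [9]: a transform without zeros in a large region is nearly Gaussian. Those theorems concern probability distributions and assume a zero-free region. Here the kernel is signed, and we derive the scarcity of zeros from the settling requirement. Our constructions generalize a factorization used in [3], [4].

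Section II sets up the problem, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

## II. Motivation and background

Following [4], we consider
$$x^{(n)}+\sum_{k=1}^{n-1}\beta_kx^{(k)}+\frac1L\nabla f\Big(x+\sum_{k=1}^{n-1}\gamma_kx^{(k)}\Big)=w,\tag{1}$$
where $\beta_k,\gamma_k$ are real constants and $w$ is white noise of intensity $\sigma^2I$. We set $\beta_0=0$ and $\gamma_0=1$. We allow the output
$$y=x+\sum_{k=1}^rp_kx^{(k)},\qquad 0\le r\le n-1,$$
with real $p_k$, and write $p(s)=1+\sum_{k=1}^rp_ks^k$. The case $r=0$ is that of [4]. A *design* is a choice of the $\beta_k,\gamma_k,p_k$.

Throughout, $0<\epsilon\le1/2$ and $\ell:=\ln(1/\epsilon)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Quadratic optimization problems

Let $f(x)=\frac12(x-x^\star)^TQ(x-x^\star)$, where the eigenvalues $\lambda_1,\dots,\lambda_d$ of $Q=Q^T$ lie in $[m,L]$ with $m>0$, and let $\kappa=L/m$. In the eigenbasis of $Q$, the mode with eigenvalue $\lambda$ has the normalized characteristic polynomial
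$$P_\lambda(s)=\frac L\lambda\Big(s^n+\sum_{k=0}^{n-1}(\beta_k+\gamma_k\lambda/L)s^k\Big).$$
Thus $P_\lambda(0)=1$, and $P_m$ has leading coefficient $\kappa$. A design is *stabilizing* if $P_\lambda$ is Hurwitz for all $\lambda\in[m,L]$.

Our constructions have a common form. Let $\Gamma(s)=\sum_k\gamma_ks^k$ be a real Hurwitz polynomial of degree $n-1$ with $\Gamma(0)=1$. Suppose that $b>0$ and that $\Gamma(s)(1+s/b)$ has leading coefficient $\kappa$. Then $\beta_k=\gamma_{k-1}/\gamma_{n-1}$ gives the stabilizing family
$$P_\lambda(s)=\Gamma(s)\Big(1+\frac{ms}{\lambda b}\Big).\tag{2}$$
From now on, $\rho:=\kappa^{-1/n}$. The rate-optimal parameters of [3], [4] correspond to $\Gamma(s)=(1+s/\rho)^{n-1}$ and $b=\rho$.

### B. Settling time

Let $h_\lambda$ and $S_\lambda$ be the impulse and step responses of $H_\lambda:=p/P_\lambda$. Suppose that $w=0$ and that (1) starts from rest, i.e., $x^{(k)}(0)=0$ for $1\le k<n$. Each mode of $y(t)-x^\star$ then equals its initial value times $1-S_\lambda(t)$. Hence
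$$T_\epsilon:=\min\{T:\ |1-S_\lambda(t)|\le\epsilon\ \text{ for all }t\ge T,\ \lambda\in[m,L]\}$$
is the first time after which $\|y(t)-x^\star\|\le\epsilon\|x(0)-x^\star\|$ is guaranteed. Overshoot before $T_\epsilon$ is unrestricted.

### C. Variance amplification

The steady-state value of $\mathbb E\|y-x^\star\|^2$ is $J=\sum_i\hat J(\lambda_i)$, where
$$\hat J(\lambda)=\sigma^2(L/\lambda)^2\int_0^\infty h_\lambda(t)^2\,\mathrm dt.\tag{3}$$
Since $S_\lambda(T_\epsilon)\ge1-\epsilon$, the Cauchy-Schwarz inequality gives
$$\hat J(\lambda)\,T_\epsilon\ge(1-\epsilon)^2\sigma^2(L/\lambda)^2.\tag{4}$$
Averaging in the spirit of [10] attains (4) up to a constant. Indeed, for $T\ge2\kappa\ell$, the mean of gradient flow over a sliding window of length $T/2$ settles by time $T$ and has $\int h_\lambda^2\le2/T$. We ask whether momentum can do the same.

## III. Main results

We begin with speed alone. Let $T_n^\star$ be the infimum of $T_\epsilon$ over stabilizing designs of order $n$ with $r=0$.

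*Theorem 1:* For all $n\ge1$, $\kappa\ge1$, and $\epsilon\in(0,1/2]$,
$$\max\Big\{\frac n2-3\sqrt n,\ c\,(n+\ell)\Big\}\;\le\;\frac{T_n^\star}{\kappa^{1/n}}\;\le\;\frac n2+C\big(\sqrt{n\ell}+\ell\big).$$

For the parameters of [3], [4], $\rho T_\epsilon$ is the upper $\epsilon$-quantile of a sum of $n$ independent unit exponential variables. For fixed $\epsilon$, this is $(1+o(1))n$. Theorem 1 shows that their settling time can be asymptotically halved, and that no design does better.

*Corollary 1:* For fixed $\epsilon$, as $\kappa\to\infty$,
$$\inf_{n\ge1}T_n^\star=\big(\mathrm e/2+o(1)\big)\ln\kappa.$$

For the upper bound, take $n=\lceil\ln\kappa\rceil$. For the lower bound, fix a large $n_0$. Use $n\kappa^{1/n}\ge\mathrm e\ln\kappa$ for $n\ge n_0$ and $T_n^\star\ge c\kappa^{1/n_0}$ for $n<n_0$, and then let $n_0\to\infty$.

The tradeoff with noise is governed by
$$\Psi:=\frac{\ell}{\sqrt{\min\{n,\ell\}\,\min\{r+1,\ell\}}}.$$

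*Theorem 2:* Every stabilizing design of order $n$ with $r$ output derivatives satisfies, for all $\lambda\in[m,L]$ and $\epsilon\in(0,1/2]$,
$$\hat J(\lambda)\,T_\epsilon\;\ge\;c\,\sigma^2(L/\lambda)^2\,\Psi.$$

The next result matches this bound on all modes simultaneously.

*Theorem 3:* Let $n\ge2$, $0\le r\le n-1$, $\epsilon\in(0,1/2]$, and $T\ge12\kappa^{1/n}(n+\ell)$. There is an explicit stabilizing design with $T_\epsilon\le T$ and
$$\hat J(\lambda)\;\le\;44\,\sigma^2(L/\lambda)^2\,\Psi/T\qquad\text{for all }\lambda\in[m,L].$$

By Theorem 1, the threshold on $T$ is necessary up to a constant when $r=0$. Summing Theorems 2 and 3 over the modes yields the optimal product.

*Corollary 2:* For $n\ge2$, $0\le r\le n-1$, and every Hessian with spectrum in $[m,L]$, the infimum over stabilizing designs satisfies, with absolute constants,
$$\inf\,J\,T_\epsilon=\Theta\Big(\sigma^2\,\Psi\sum_{i=1}^d(L/\lambda_i)^2\Big).$$

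In the setting $r=0$ of [4], and for $\ell\ge1$, we have $\Psi=\max\{\ell/\sqrt n,\sqrt\ell\}$. Momentum terms therefore help until $n$ is about $\ell$. All further terms together gain at most a constant factor, and the product stays a factor of order $\sqrt\ell$ above (4). For $r+1\le\ell\le n$, we have $\Psi=\sqrt{\ell/(r+1)}$. Thus, as $\epsilon\to0$, on the order of $\ln(1/\epsilon)$ output derivatives are necessary and sufficient to match window averaging.

The effect of additional momentum in discrete time was raised in [4]. Consider
$$x^{t+1}=\sum_{k=0}^{n-1}\beta_kx^{t-k}-\alpha\nabla f\Big(\sum_{k=0}^{n-1}\gamma_kx^{t-k}\Big)+\alpha w^t,\tag{5}$$
where now $\sum_k\beta_k=\sum_k\gamma_k=1$, $\alpha>0$, and $w^t$ is white with covariance $\sigma^2I$.

*Theorem 4:* Let (5) be asymptotically stable on the quadratic $f$, let $\epsilon\in(0,1/2]$, and let $T\ge\max\{n,\ell\}$ be an integer. Suppose that every noiseless trajectory with $x^t=x^0$ for $t\le0$ satisfies $\|x^t-x^\star\|\le\epsilon\|x^0-x^\star\|$ for $t\ge T$. Then the steady-state variance of $x^t$ satisfies
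$$J\;\ge\;c\,\frac{\sigma^2\sqrt\ell}{T}\sum_{i=1}^d\lambda_i^{-2}.$$

## IV. Concluding remarks

On quadratic problems, no order brings the product of the settling time and the variance of $x$ below a constant times $\sigma^2\kappa^2\sqrt{\ln(1/\epsilon)}$. The cause is the absence of zeros in the transfer function from $w$ to $x$, and Corollary 2 quantifies the benefit of adding them. The best constant in this bound remains open.

Theorem 1 depends on the normalization of time in (1), as does the rate $\kappa^{-1/n}$, so it is not a statement about oracle complexity. Like the designs of [3], [4], ours have fast modes when $\kappa$ is large.

## Appendix

### A. Proof of Theorem 1

We first show that the energy of an all-pole impulse response cannot arrive early.

*Lemma 1:* Let $F$ be a real monic Hurwitz polynomial of degree $N\ge1$, and let $g$ be the impulse response of $1/F$. With $E=\int_0^\infty g^2$ and $\nu=2N-1$,
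$$\frac1E\int_0^\infty t\,g(t)^2\,\mathrm dt\;\ge\;\frac\nu4\,(4E)^{1/\nu}.$$

*Proof:* Normalize the rows of the Routh-Hurwitz table to monic polynomials $\pi_N,\dots,\pi_1=s,\pi_0=1$. Positivity of the first column gives $a,b_1,\dots,b_{N-1}>0$ with
$$F=\pi_N+a\pi_{N-1},\qquad\pi_{k+1}=s\pi_k+b_k^2\pi_{k-1}.$$
Therefore $F$ is the characteristic polynomial of the chain
$$\dot u_k=b_{k-1}u_{k-1}-b_ku_{k+1}\quad(k<N),\qquad\dot u_N=b_{N-1}u_{N-1}-au_N,$$
where $b_0=0$. For $u(0)=(1,0,\dots,0)$, Cramer's rule gives $u_N=Bg$ with $B=\prod_{k=1}^{N-1}b_k$.

Let $X_k=\int_0^\infty u_k^2$. For $k<N$, integrating $\frac{\mathrm d}{\mathrm dt}\sum_{j\le k}u_j^2=-2b_ku_ku_{k+1}$ gives $2b_k\int u_ku_{k+1}=1$. Hence $X_kX_{k+1}\ge1/(4b_k^2)$. Multiplying these inequalities and the identity $X_N=B^2E$ yields
$$X_1X_2^2\cdots X_N^2\ge4^{1-N}E.$$

Similarly, $\frac{\mathrm d}{\mathrm dt}\|u\|^2=-2aB^2g^2$, and integration gives $2aB^2E=1$. Integration by parts now shows that the left side of the lemma equals $\sum_kX_k$. Apply the arithmetic-geometric mean inequality to $X_1$ and two copies of each $X_k/2$, $k\ge2$. This gives $\sum_kX_k\ge\nu(4^{2-2N}E)^{1/\nu}=\frac\nu4(4E)^{1/\nu}$. ■

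*Lower bounds.* Let $P(s)=P_m(\rho s)$, which is monic with $P(0)=1$. The step response $S$ of $1/P$ satisfies $|S(t)-1|\le\epsilon$ for $t\ge T:=\rho T_\epsilon$.

The bound $T\ge n/2-3\sqrt n$ needs proof only when $n>36$ and $T\le n/2$. Put $v=4/\sqrt n$ and apply Lemma 1 to $F(s)=(s+v)P(s+v)$, for which $g(t)=S(t)\mathrm e^{-vt}$ and $\nu=2n+1$. Since $1/2\le S\le3/2$ on $[T,\infty)$,
$$4E\ge\frac{\mathrm e^{-2vT}}{2v},\qquad\frac1E\int_0^\infty tg^2\le T+\frac1E\int_T^\infty(t-T)g^2\le T+\frac9{2v}.$$
The lemma and $\mathrm e^{-z}\ge1-z$ give
$$T+\frac9{2v}\ge\frac{2n+1-2vT-\ln(2v)}4\ge\frac n2-\sqrt n.$$
Hence $T\ge n/2-3\sqrt n$.

Next, $S$ is the convolution of the unit step with $n$ exponentials of modulus at most one. Thus $|S(t)|\le t^n/n!\le\mathrm e^t$, and $T\ge(n!/2)^{1/n}\ge n/(2\mathrm e)$.

It remains to show $T\ge c\ell$. We use Lemma 2, proved independently in Appendix B, with $R=c_1\ell$. If $R<1$, the preceding bound suffices. Suppose that $R\ge1$ and $T\le R/4$. Then $|S|\le\mathrm e^R$, so the lemma applies to $S(Tt)$, whose transfer function is $1/P(s/T)$. Its conclusion and the maximum principle show that $P(s/T)$ has no zeros in $|s|\le R/4$. But the moduli of these zeros have geometric mean $T$, a contradiction.

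*Upper bound.* For the parameters of [3], [4], Chernoff's bound gives $0\le1-S_\lambda(t)\le2^n\mathrm e^{-\rho t/2}$. This suffices if $n<36\ell$.

Let $n\ge36\ell$. Choose $k\in\{\lceil\ell\rceil+1,\lceil\ell\rceil+2\}$ so that $M=n-k-1>0$ is odd, and set
$$b=\sqrt{\ell/n}\le\tfrac16,\qquad\tau=\frac n{\sqrt{1-9b^2}}\le n+9\ell,\qquad\eta=\tfrac12\mathrm e^{-\tau b/2}.$$
Let $\mathcal C_M$ be the Chebyshev polynomial of the first kind. Spectral factorization gives a real Hurwitz polynomial $D$ with
$$D(s)D(-s)=1+\eta^2\mathcal C_M(\mathrm is)^2,\qquad D(0)=1.$$
Thus $1/D$ is the classical Chebyshev filter. The leading coefficient of $D$ is $\eta2^{M-1}$, and $|D|\ge1$ on the imaginary axis.

In the closed right half-plane, $\varphi(s)=s+\sqrt{1+s^2}$ satisfies $|\varphi|\ge1$ and $|\mathcal C_M(\mathrm is)|=|\varphi^M-\varphi^{-M}|/2\le|\varphi|^M$. The maximum principle applied to $D/\varphi^M$ gives $|D|\le\sqrt2|\varphi|^M$ there. On the half-strip $\Re s\ge0$, $|\Im s|\le3b$, we have $|\varphi|=1$ when $\Re s=0$, and
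$$|\varphi'/\varphi|=|1+s^2|^{-1/2}\le(1-9b^2)^{-1/2}.$$
So $|\varphi|^M\le\mathrm e^{\tau\Re s}$ on this half-strip. Consequently, on the rectangle $-b/2\le\Re s\le0$, $|\Im s|\le3b$, we have $\eta|\mathcal C_M(\mathrm is)|\le1/2$ and
$$\frac1{|D(s)|}=\frac{|D(-s)|}{|1+\eta^2\mathcal C_M(\mathrm is)^2|}\le2\mathrm e^{-\tau\Re s}.$$

Let $\tilde P_\lambda(s)=D(s)(1+s/b)^k(1+ms/(\lambda b))$. The step response of $1/\tilde P_\lambda$ satisfies
$$\tilde S_\lambda(t)-1=\frac1{2\pi\mathrm i}\int\frac{\mathrm e^{st}}{s\tilde P_\lambda(s)}\,\mathrm ds,$$
where the contour follows the imaginary axis but detours around the left of the rectangle. On the rectangle,
$$|\mathrm e^{st}/\tilde P_\lambda(s)|\le4\mathrm e^{(t-\tau)\Re s}|1+s/b|^{-k}.$$
For $t\ge\tau$, the two imaginary rays contribute at most $2\cdot3^{-k}$ to the integral. The horizontal sides contribute at most $\frac43\,3^{-k}$, and the left side at most $48\cdot2^k\mathrm e^{-b(t-\tau)/2}$. Hence
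$$|\tilde S_\lambda(t)-1|\le3^{-k}+2^{k+3}\mathrm e^{-b(t-\tau)/2}.$$
This is at most $\epsilon$ for $t\ge\tau+C\ell/b$, and thus for $t\ge n(1+Cb)$.

The leading coefficient of $\tilde P_m$ is $\Lambda=\eta2^{M-1}b^{-k-1}\ge2^{n-2}\mathrm e^{-\tau b/2}$, so $\Lambda^{-1/n}\le(1+Cb)/2$. The family $P_\lambda(s)=\tilde P_\lambda((\kappa/\Lambda)^{1/n}s)$ has the form (2), and
$$T_\epsilon\le(\kappa/\Lambda)^{1/n}n(1+Cb)\le\kappa^{1/n}\big(n/2+C\sqrt{n\ell}\big).\qquad■$$

### B. Proof of Theorem 2

We scale the settling time to one and truncate the response there. Lemma 2 implies that the transform of the truncated response has at most $r$ zeros in a disk of radius proportional to $\ell$, whatever the order is. We then show that such a transform cannot decay quickly along the imaginary axis.

*Lemma 2:* There is an absolute constant $c_1\in(0,1]$ with the following property. Let $1\le R\le c_1\ell$, and let $S:[0,\infty)\to\mathbb R$ be measurable, with $|S|\le\mathrm e^R$ everywhere and $|S-1|\le\epsilon$ on $[1,\infty)$. Suppose that
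$$H(s):=s\int_0^\infty S(t)\mathrm e^{-st}\,\mathrm dt=\frac{p(s)}{P(s)},\qquad\Re s>0.$$
Here $p$ is a polynomial of degree at most $R$, and $P$ is entire, has no zeros in $\Re s>0$, and satisfies
$$|P(v+\mathrm i\omega)|\le\mathrm e^R|P(R+\mathrm i\omega)|\qquad\text{for real }|v|,|\omega|\le R.\tag{6}$$
Define $G(s)=S(1)\mathrm e^{-s}+s\int_0^1S(t)\mathrm e^{-st}\,\mathrm dt$. Then, for some $R_0\in[R/4,R/2]$,
$$|PG-p|<|p|/2\quad\text{on }|s|=R_0.\tag{7}$$

Every Hurwitz polynomial satisfies (6), because $|v+\mathrm i\omega-\mu|\le|R+\mathrm i\omega-\mu|$ when $\Re\mu<0$.

*Proof:* Let $K$ be the real segment $[R/2,R]$. The two-constants theorem [11], applied to the disk $|s|<R$ slit along $K$, gives $\vartheta\in(0,1)$ such that every entire function $\Phi$ satisfies
$$\max_{|s|\le R/2}|\Phi|\le\Big(\max_K|\Phi|\Big)^{\vartheta}\Big(\max_{|s|\le R}|\Phi|\Big)^{1-\vartheta}.\tag{8}$$
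By scaling, $\vartheta$ is an absolute constant. The constants $C$ in this proof do not depend on $c_1$, and $\epsilon\le\mathrm e^{-R/c_1}$.

*Step 1: a point where $H$ is not too small.* By the definition of $G$,
$$G(0)=S(1)\ge\tfrac12\ge\mathrm e^{-R},\qquad|G|\le\mathrm e^{3R}\ \text{ on }|s|\le R.\tag{9}$$
Thus (8) gives $\max_K|G|\ge\mathrm e^{-4R/\vartheta}$. Moreover,
$$H(s)-G(s)=s\int_1^\infty(S(t)-S(1))\mathrm e^{-st}\,\mathrm dt,$$
so $|H-G|\le2\epsilon$ on $K$. If $c_1$ is small, some $s_0\in K$ therefore has $|H(s_0)|\ge\mathrm e^{-CR}$.

*Step 2: an upper bound on $P$.* Multiplying $p$ and $P$ by a common constant, we may assume that
$$p(s)=\prod_j\frac{s-\zeta_j}{R+|\zeta_j|}.$$
Let $\Pi=\{\Re s>R/4\}$. Form $p^*$ by reflecting each zero that lies in $\Pi$ across $\partial\Pi$, keeping the denominators. Reflection does not increase $|\zeta_j|$, so $|p^*|\le2^R$ on $|s|\le2R$. Also, $|p^*|\ge|p|$ in $\Pi$, with equality on $\partial\Pi$.

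The function $U(s)=p^*(s)/(sP(s))$ is analytic on $\overline\Pi$ and has no zeros in $\Pi$. It is bounded there, because $|H(s)/s|\le4\mathrm e^R$ on $\overline\Pi$ and $p^*/p\to1$ at infinity. The maximum principle for bounded functions gives $|U|\le4\mathrm e^R$.

Hence $\ln(4\mathrm e^R/|U|)$ is a nonnegative harmonic function in $\Pi$. By Step 1, it is at most $CR$ at $s_0$. By Harnack's inequality, it is at most $CR$ at each point $R+\mathrm i\omega$ with $|\omega|\le R$. So $|P|\le\mathrm e^{CR}$ at these points, and (6) gives $|P|\le\mathrm e^{CR}$ throughout $|s|\le R$.

*Step 3: comparison on a circle.* The entire function $PG-p$ is bounded by $\mathrm e^{CR}$ on $|s|\le R$. On $K$, it equals $P(G-H)$ and is bounded by $2\epsilon\,\mathrm e^{CR}$. By (8),
$$|PG-p|\le\epsilon^\vartheta\mathrm e^{CR}\quad\text{on }|s|\le R/2.$$
On a circle $|s|=R_0$,
$$\ln|p(s)|\ge\sum_j\ln\frac{\big|R_0-|\zeta_j|\big|}{R+|\zeta_j|}.$$
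The average of each term over $R_0\in[R/4,R/2]$ is a continuous function of $|\zeta_j|/R\in[0,\infty)$ that tends to zero at infinity. It is therefore at least $-C$. There are at most $R$ terms, so $|p|\ge\mathrm e^{-CR}$ on one of these circles. This proves (7) for small enough $c_1$. ■

*Proof of the theorem.* Fix $\lambda$ and rescale time so that $T_\epsilon=1$. This preserves $T_\epsilon\int h_\lambda^2$. Drop the subscript $\lambda$ and put
$$W=\int_0^1h^2,\qquad k=r+1,\qquad R=c_1\ell.$$
By (3), it suffices to prove $W\ge c\Psi$. The Cauchy-Schwarz inequality gives $|S|\le\sqrt W$ on $[0,1]$, and so $W\ge1/4$.

If $k>R$, then $\Psi\le1/c_1$ and we are done. Assume that $k\le R$, so that $\Psi=\ell/\sqrt{k\min\{n,\ell\}}\le\ell$. If $W>\mathrm e^{2R}$, then $W\ge R\ge c_1\Psi$. Otherwise $|S|\le\mathrm e^R$, and Lemma 2 applies with $G(s)=\int_0^1h(t)\mathrm e^{-st}\,\mathrm dt$.

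By (7) and Rouché's theorem, $PG$ has at most $r$ zeros in $|s|\le R_0$, and none on the boundary. The same is then true of $G$. On this disk, write
$$G(s)=G(0)\,q(s)\,\mathrm e^{\phi(s)},\qquad\phi(s)=\sum_{j\ge1}\phi_j(s/R_0)^j,$$
where $q$ is a real polynomial with $\deg q\le r$ and $q(0)=1$, and the $\phi_j$ are real.

Each $\phi_j$ is twice the $j$th Fourier coefficient of $\ln|G|-\ln|q|$ on $|s|=R_0$. For any $\zeta$, the nonconstant Fourier coefficients of $\ln|s-\zeta|$ have modulus at most $1/2$. This leads to two bounds.

- By (9) and Jensen's formula, $3R-\ln|G|$ is nonnegative on the circle and has mean at most $4R$. Hence $|\phi_j|\le8R+r\le9R$.
- By (7), $\ln|G|$ is within $\ln2$ of $\ln|p|-\ln|P|$ on the circle. Hence $|\phi_j|\le n+2r+2\ln2\le3n$.

Thus $|\phi_j|\le A:=9\min\{n,R\}$, and $A\ge k$. Put $\delta=\frac12R_0\sqrt{k/A}\le R_0/2$. Only even powers contribute to $\Re\phi(\mathrm i\omega)$, so for $|\omega|\le\delta$,
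$$\Re\phi(\mathrm i\omega)\ge-\tfrac43A\omega^2/R_0^2\ge-k\omega^2/\delta^2.$$
It follows that $|G(\mathrm i\omega)|\ge|Y(\omega)|/2$ on $[-\delta,\delta]$, where
$$Y(\omega)=q(\mathrm i\omega)(1-\omega^2/\delta^2)^k,\qquad Y(0)=1,\qquad\deg Y\le3k-1.$$

The orthonormal Legendre polynomials on $[-1,1]$ have modulus at most one at the origin. Expanding $Y(\delta\,\cdot)$ in them and applying the Cauchy-Schwarz inequality gives $\int_{-\delta}^\delta|Y|^2\ge\delta/(3k)$. By Parseval's identity,
$$W\ge\frac1{2\pi}\int_{-\delta}^\delta|G(\mathrm i\omega)|^2\,\mathrm d\omega\ge\frac\delta{24\pi k}=\frac{R_0}{48\pi\sqrt{kA}}.\tag{10}$$
Since $R_0\ge c_1\ell/4$ and $A\le9\min\{n,\ell\}$, the right side is at least $c\Psi$. ■

### C. Proof of Theorem 3

*Construction.* Let $M=\min\{n-1,\lceil\ell\rceil\}$, and let $j$ be the largest odd integer not exceeding $\min\{r+1,M\}$. Then $M\le2\ell$, $M\ge\frac12\min\{n,\ell\}$, and $j\ge\frac14\min\{r+1,\ell\}$. Hence
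$$\ell/\sqrt{jM}\le\sqrt8\,\Psi.\tag{11}$$
Set $a=12\ell/T\le\rho$, and define $b\ge\rho$ by $a^Mb^{n-M}=1/\kappa$. Use (2) with
$$\Gamma(s)=(1+s/a)^M(1+s/b)^{n-1-M},$$
and take
$$p(s)=\frac{\sinh(j\operatorname{arsinh}v)}{jv},\qquad v=\frac s{2a}\sqrt{\frac Mj}.$$
Since $j$ is odd, $p$ is a real polynomial of degree $j-1\le r$ with $p(0)=1$.

*Variance.* Let $s=\mathrm ia\omega$ and $u=\frac12\omega\sqrt{M/j}$. Then $|p(s)|=|\mathcal C_j(u)|/(j|u|)$, which is at most one for $|u|\le1$. For all real $\omega$, Bernoulli's inequality gives
$$\mathcal C_j(u)^2\le\max\{1,4u^2\}^j\le(1+M\omega^2/j)^j\le(1+\omega^2)^M\le|P_\lambda(s)|^2.$$
Therefore $|H_\lambda(\mathrm ia\omega)|\le\min\{1,\,2/(\sqrt{jM}\,|\omega|)\}$. Parseval's identity and (11) yield
$$\int_0^\infty h_\lambda^2\le\frac{4a}{\pi\sqrt{jM}}\le\frac{48\sqrt8}\pi\,\frac\Psi T\le\frac{44\,\Psi}T.$$

*Settling time.* Let $s=az$ with $\Re z=-1/2$, so that $|1+z|=|z|\ge1/2$. We have
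$$|\sinh(j\operatorname{arsinh}v)|\le(1+2|v|)^j\le(1+M|z|/j)^j\le(1+|z|)^M\le3^M|z|^M.$$
Also, $j|v|\ge|z|/2$. Each of the $n-M$ factors of $P_\lambda$ that involve $b$ has modulus at least $1-a/(2b)\ge\mathrm e^{-a/\rho}$. Thus
$$|H_\lambda(az)|\le2\cdot3^M\mathrm e^{na/\rho}/|z|.$$
Move the inversion contour for $H_\lambda(s)/s$ to this line. Since $\int|z|^{-2}|\mathrm dz|=2\pi$,
$$|1-S_\lambda(t)|\le2\cdot3^M\mathrm e^{na/\rho-at/2}.$$
Finally, $2\cdot3^M\le\mathrm e^{4\ell}$, $na/\rho\le\ell$, and $at/2\ge6\ell$ for $t\ge T$. The right side is then at most $\epsilon$. ■

### D. Proof of Theorem 4

Fix an eigenvalue $\lambda$ of $Q$. By stability,
$$D(z):=1-\sum_{k=0}^{n-1}(\beta_k-\alpha\lambda\gamma_k)z^{k+1}=\prod_{k=1}^n(1-\mu_kz),\qquad|\mu_k|<1,$$
and $D(1)=\alpha\lambda$. Write $zD(1)/D(z)=\sum_{t\ge1}h_tz^t$. The variance of this mode is $\sigma^2\lambda^{-2}\sum_th_t^2$, and its noiseless relative error at time $t$ is $1-\sum_{j\le t}h_j$.

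Put $S(u)=\sum_{t\le Tu}h_t$, so that $|S-1|\le\epsilon$ on $[1,\infty)$. In the notation of Lemma 2,
$$p=1,\qquad P(s)=\mathrm e^{s/T}\frac{D(\mathrm e^{-s/T})}{D(1)},\qquad G(s)=\sum_{t=1}^Th_t\mathrm e^{-st/T}.$$
The function $P$ is entire and has no zeros in $\Re s>0$. Let $R=c_1\ell$. For $s=v+\mathrm i\omega$ and $|\mu|<1$, the quantity
$$\mathrm e^{v/T}|1-\mu\mathrm e^{-s/T}|^2=\mathrm e^{v/T}+|\mu|^2\mathrm e^{-v/T}-2\Re(\mu\mathrm e^{-\mathrm i\omega/T})$$
is maximized over $|v|\le R$ at $v=R$. Hence $|P(v+\mathrm i\omega)|\le\mathrm e^{nR/T}|P(R+\mathrm i\omega)|$, and (6) holds because $n\le T$.

Let
$$W=T\sum_{t=1}^Th_t^2=\frac1{2\pi}\int_{-\pi T}^{\pi T}|G(\mathrm i\omega)|^2\,\mathrm d\omega.$$
As before, $|S|\le\sqrt W$ on $[0,1]$ and $W\ge1/4$. If $R<1$ or $W>\mathrm e^{2R}$, then $W\ge c\sqrt\ell$ immediately. Otherwise Lemma 2 applies. We repeat the derivation of (10) with $k=1$ and $A=9R$, using only the first bound on $\phi_j$, which does not require $P$ to be a polynomial. The first inequality in (10) remains valid because $\delta\le R\le T$. Thus $W\ge c\sqrt\ell$, and summing over the modes completes the proof. ■
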